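# How Much Do Smooth Transitions Help? Regret Against Policy Classes in Undiscounted Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far smooth transition densities can reduce regret in undiscounted reinforcement learning on $[0,1]^d$ with $A$ actions. Rewards and densities are $\alpha$-Hölder in the current state. The densities are also bounded away from zero and $\beta$-smooth in the next state, with $\beta\ge\alpha$. The learner plays policies from a finite class $\Pi$ and is charged their loss in average reward relative to the best one. For suitable classes, and $T$ at least polynomial in $A$ and $\log|\Pi|$, we prove the lower bound
$$\Omega\Big(\sqrt{A^{k}\,T\log|\Pi|}\Big),\qquad k=\max\Big\{1,\Big\lceil \frac{d/2-\alpha}{\beta}\Big\rceil\Big\}.$$
An algorithm matches it up to logarithmic factors, except when $\alpha>0$ and $\alpha+k\beta=d/2$. For learners that may act outside $\Pi$ and are judged by the reward they collect, we prove the lower bound with $d/3$ in place of $d/2$.

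## 1. Introduction

Lakshmanan, Ortner and Ryabko (2015) proposed using smoothness of the transition densities in the *next* state to speed up reinforcement learning (RL). For one-dimensional Lipschitz problems, they lowered the regret bound $\tilde O(T^{3/4})$ of Ortner and Ryabko (2012) to one that approaches $\tilde O(T^{2/3})$ as the smoothness grows. They named lower bounds that take this smoothness into account as the main open problem.

One limit is known. Uniform transitions are infinitely smooth and turn the problem into a contextual bandit. The exponent of $T$ in the regret against the optimal policy is therefore at least $\frac{d+\alpha}{d+2\alpha}$ (Rigollet and Zeevi, 2010). In particular, Theorem 4 of Lakshmanan et al. cannot hold as stated for $\alpha<1-1/d$. However, this argument measures only how complicated the optimal policy can be. It does not tell us what smooth dynamics are worth.

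To separate the two issues, we compare with the best policy in a finite class $\Pi$. In contextual bandits the regret is then of order $\sqrt{AT\log|\Pi|}$ (Auer et al., 2002; for lower bounds see Agarwal et al., 2012, and Chase et al., 2025). We show that with dynamics, for learners playing from $\Pi$ and large $T$, the factor $A$ becomes $A^k$, where $k$ decreases in steps as the smoothness grows.

The reason is that a Markov decision process (MDP) can store past actions in a pattern on slightly more than $T$ cells, which is too fine to learn. Writing or copying the pattern costs a factor of about $T^{-\beta/d}$, and turning it into reward costs $T^{-\alpha/d}$. The reward can thus depend on the last $k$ actions by an amount $T^{-(\alpha+(k-1)\beta)/d}$. This matters as long as it exceeds $T^{-1/2}$.

Later work on smooth MDPs mostly compares with the optimal policy (Qian et al., 2019; Maran et al., 2024; Hu and Simchi-Levi, 2026). For policy classes and average reward, Azar et al. (2013) obtain regret $\tilde O(\sqrt{|\Pi|T})$, and Kar and Singh (2024) give bounds whose exponent of $T$ depends on a zooming dimension of the class.

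The closest lower bounds concern episodic RL with rich observations (Krishnamurthy et al., 2016; Sekhari et al., 2021; Jia et al., 2023). They grow with the episode length or the rank of the transitions and do not involve smoothness. Sekhari et al. also ask, in their setting, for a lower bound that carries a factor $\log|\Pi|$. We borrow from this work the idea of hiding a latent state behind a random encoding. Making the encoding so fine that no cell is ever revisited would, under our constraints, give only $d/4$ in place of $d/2$. We therefore have to control the information in nearly $T$ revisits.

Random-sign perturbations and higher-order bias corrections come from functional estimation (Robins et al., 2008, 2009), where the first of our thresholds, $\alpha+\beta=d/2$, also appears.

## 2. Setting

The state space is $X=[0,1]^d$ and there are $A\ge2$ actions. Rewards lie in $[0,1]$ and have mean $r(s,a)$. The next state has density $p(\cdot|s,a)$. Fix $\beta>0$, $0\le\alpha\le\min\{1,\beta\}$, $L\ge2$ and $0<p_0\le\frac12$, and put $\kappa=\lceil\beta\rceil-1$. The following conditions hold for all states and actions.

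**Assumption 1.** $|r(s,a)-r(s',a)|\le L|s-s'|^\alpha$.

**Assumption 2.** $\|p(\cdot|s,a)-p(\cdot|s',a)\|_\infty\le L|s-s'|^\alpha$.

**Assumption 3.** *The partial derivatives of $p(\cdot|s,a)$ of orders $0,\dots,\kappa$ are bounded by $L$. Those of order $\kappa$ are $(\beta-\kappa)$-Hölder with constant $L$.*

**Assumption 4.** $p(\cdot|s,a)\ge p_0$.

Lakshmanan et al. take $\beta=\kappa+\alpha$, use the $L_1$ norm in Assumption 2, and do not make Assumption 4. Our lower bounds therefore also hold under their Assumptions 1–3. For $\alpha=0$, Assumptions 1 and 2 impose nothing.

By Assumption 4, every measurable policy $\pi:X\to[A]$ has a stationary density, which it approaches in total variation at rate $(1-p_0)^t$. It also has an average reward $\rho_\pi$ and a bias of span at most $1/p_0$.

The learner knows $T$, the parameters above, and a finite class $\Pi$ of at least two policies. It interacts along a single trajectory. We call it *proper* if at each step it selects some $\pi_t\in\Pi$ and plays $\pi_t(s_t)$. With $\rho^*_\Pi=\max_{\pi\in\Pi}\rho_\pi$, define
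$$\Delta_T=T\rho_\Pi^*-\sum_{t=1}^Tr_t,\qquad R_T=\sum_{t=1}^T(\rho_\Pi^*-\rho_{\pi_t}),$$
the latter for proper learners. Suppose such a learner changes its policy at most $W$ times and all bias spans are at most $H$. Summing the Poisson equation between changes gives
$$|\mathbb E\Delta_T-\mathbb ER_T|\le H(W+1).\tag{1}$$

## 3. Construction and Algorithm

### 3.1. The Hard MDPs

The construction uses integers $k,M,n$, with $kM$ dividing $n$, and amplitudes $\eta,b>0$. Their values are given in Section 5.1.

Split $X$ into $S=n^d$ congruent *cells*. Give each cell a *layer* $\ell\in[k]$ and a *context* $x\in[M]$, using every pair equally often. Let $X_l$ be the union of the cells in layer $l$. The policies in $\Pi$ will depend on $s$ only through $(\ell(s),x(s))$.

Fix a $C^\infty$ function $\psi$ with compact support in $(0,1)^d$ such that $|\psi|\le1$, $\int\psi=0$, and $v=\int\psi^2$ satisfies $v^k\ge0.99$. Let $\psi_n(s)=\psi(ns\bmod 1)$.

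A *word* is a sequence $z=(x_l,a_l)_{l\le k}$ of contexts and actions. It *follows* $\pi$ if $a_l=\pi(l,x_l)$ for all $l$. Each word has two *channels*, $(z,1)$ and $(z,2)$, so there are $J=2(MA)^k$ channels. For every channel $c$ and every cell outside layer 1, draw an independent uniform sign $\sigma_c$. For a channel $c$ with word $z$, put
$$f_c(s)=\begin{cases}\psi_n(s)^2,&\ell(s)=1,\\ \sigma_c(s)\psi_n(s),&\ell(s)>1,\end{cases}\qquad \chi_c(s,a)=\mathbb I\{(x(s),a)=z_{\ell(s)}\}.$$
The transitions and mean rewards are
$$p(s'|s,a)=1+\eta\,\mathbb I\{\ell(s')=\ell(s)+1\}\sum_c\chi_c(s,a)f_c(s)f_c(s'),\tag{2}$$
$$r(s,a)=\frac12+\frac b2\,\mathbb I\{\ell(s)=k\}\sum_c\theta_c\chi_c(s,a)f_c(s).\tag{3}$$
Given $(s,a)$, the reward is Bernoulli and independent of the next state.

We always set $\theta_{(z,1)}=1$. Under *hypothesis $\pi$*, we set $\theta_{(z,2)}=1$ if $z$ follows $\pi$, and $\theta_{(z,2)}=-1$ otherwise. Under the *null hypothesis*, all $\theta_{(z,2)}$ equal $-1$. Thus the two channels of a word have opposite signs unless the word follows the hidden policy.

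### 3.2. The Algorithm

The algorithm eliminates policies, as in Dudík et al. (2011). It has an integer parameter $k$. Its estimates join observed trajectory pieces of at most $k$ steps, an idea used for batch RL by Fonteneau et al. (2013). Let
$$G_\pi=\{(u,\pi(u_1),\dots,\pi(u_k)):u\in X^k\}.$$
We equip $X^k\times[A]^k$ with the product of Lebesgue and counting measure.

**Algorithm 1.** Start with all policies active. For $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$ run the following phase.

1. Order the active policies as $\pi^1,\pi^2,\dots$, each time choosing an unused one that maximizes the measure of $G_{\pi^i}\setminus\bigcup_{j<i}G_{\pi^j}$. When none is left, keep repeating the last.
2. Perform $O(\log(|\Pi|T))$ *trials*. A trial runs an initial part of this list and estimates $\rho_\pi$ for every active $\pi$.
3. Take each policy's median estimate. Remove the policies whose median is more than $2\varepsilon$ below the largest.

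If a phase does not fit into the remaining time, play any active policy until the end. The trials and $\varepsilon_0$ are specified in Section 5.2.

## 4. Results

Define
$$k^*=\max\Big\{1,\Big\lceil\frac{d/2-\alpha}\beta\Big\rceil\Big\},\qquad k'=\max\Big\{1,\Big\lceil\frac{d/3-\alpha}\beta\Big\rceil\Big\}.$$
Constants $c_0,C>0$ depend only on $d,\alpha,\beta,L,p_0$ and $k$, and may change between occurrences.

**Theorem 1.** *Let $N\ge A^C$ and $T\ge(A\log N)^C$. There is a class $\Pi$ of $N$ policies with the following property. For every proper learner there are an MDP satisfying Assumptions 1–4 and an initial state such that*
$$\mathbb ER_T\ge c_0\sqrt{A^{k^*}T\log N}.$$
*The same bound holds for $\mathbb E\Delta_T$ if the learner changes its policy at most $T^{1/2+c_0}$ times.*

**Theorem 2.** *For $N$ and $T$ as in Theorem 1, there is a class of $N$ policies such that every learner, proper or not, has*
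$$\mathbb E\Delta_T\ge c_0\sqrt{A^{k'}T\log N}$$
*for some MDP satisfying Assumptions 1–4 and some initial state.*

**Theorem 3.** *Let $k\ge1$ satisfy $k\beta\ge d/2$ or $\alpha+k\beta>d/2$. Under Assumptions 1–4, for every finite $\Pi$ and $T\ge2$, Algorithm 1 is proper, and $\mathbb ER_T$, $\mathbb E\Delta_T$ and its number of policy changes are all at most*
$$C(\log T)^C\Big(\sqrt{A^kT\log|\Pi|}+A^C\log|\Pi|\Big).$$

**Corollary 1.** *Suppose that $\alpha=0$ or $\alpha+k^*\beta\ne d/2$. For $N\ge A^C$ and $T\ge(A\log N)^C$, the minimax value of $\mathbb ER_T$ under Assumptions 1–4, for the worst class of size $N$, is $\sqrt{A^{k^*}T\log N}$ up to factors polylogarithmic in $T$.*

**Remark 1.** In the Lipschitz case $\alpha=1$ with $d=9$, the exponent $k^*$ equals $4,2,2,1$ for $\kappa=0,1,2,3$. In general, the contextual bandit rate is reached when $\alpha+\beta>d/2$, and further smoothness does not improve it. When $\alpha+\beta<d/2$, no proper learner reaches this rate for $R_T$.

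**Remark 2.** In the case excluded from Corollary 1, the proof of Theorem 3 with $k=k^*$ loses a factor $A^{\alpha/d}$. This factor enters the error in Lemma 5 through (12). It is offset by using $A^{2\alpha/d}$ times as many cells.

## 5. Proofs

### 5.1. Proof of Theorems 1 and 2

Let $k=k^*$ for Theorem 1 and $k=k'$ for Theorem 2.

#### 5.1.1. The Policy Class and the Parameters

Put $u=64A^{2k}$ and $M=\lceil ku^2\log N\rceil$. For $x\in[M]^k$ write $\pi(x)=(\pi(l,x_l))_{l\le k}$.

**Lemma 1.** *There is a class $\Pi$ of $N$ maps $[k]\times[M]\to[A]$ such that any two agree on at most $3M/4$ contexts of layer 1, and every $U\subseteq\Pi$ of size $u$ satisfies*
$$M^{-k}\sum_{x\in[M]^k}\max_{w\in[A]^k}\frac{|\{\pi\in U:\pi(x)=w\}|}{u}\le\frac54A^{-k}.\tag{4}$$

*Proof.* Choose all values independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $N^2e^{-M/8}$.

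Fix $U$ and $x$. The fractions in (4) have mean $A^{-k}$, and their variances sum to at most $1/u$. Their maximum therefore has mean at most $A^{-k}+u^{-1/2}=\frac98A^{-k}$.

Changing all values at one pair $(l,x_l)$ changes the left side of (4) by at most $1/M$. By McDiarmid's inequality, (4) fails with probability at most $e^{-2M/(ku)}\le N^{-2u}$. There are at most $N^u$ sets $U$, so the total failure probability is below one. □

Set
$$T_0=Tk^{-k},\quad Y=\Big\lceil\tfrac32T_0A^{-k}\Big\rceil,\quad \varepsilon=\sqrt{\frac{\log N}{320Y}},\quad \eta=\frac{c_1n^{-\beta}}J,\quad b=\frac{\varepsilon}{\eta^{k-1}},$$
with a small constant $c_1$. We have to prove a lower bound of order $\varepsilon T$. Taking $C$ large makes any fixed polynomial in $A$ and $\log N$, such as $J^k$, smaller than any prescribed positive power of $T$. We use this throughout.

For $k\ge2$, let $\tau=1+\delta$ for Theorem 1 and $\tau=\frac32+\delta$ for Theorem 2. By the definition of $k$, we can choose $\delta>0$ such that
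$$\tau\,(\alpha+(k-1)\beta)/d\le\tfrac12-\delta.$$
Let $n$ be the least multiple of $kM$ with $S=n^d\ge T^\tau$. For $k=1$ there are no random signs, and we take $n=M$ and $\delta=\frac12$. In both cases
$$Jb\le n^{-\alpha}T^{-\delta/2}.\tag{5}$$

As a function of either state, $p-1$ is on each cell a multiple of $\psi_n$ or $\psi_n^2$, with coefficient at most $c_1n^{-\beta}\le c_1n^{-\alpha}$ in absolute value. Likewise, $r-\frac12$ has coefficients at most $Jb$. Since $\psi_n$ vanishes near cell boundaries, Assumptions 1–4 hold with $L=2$ and $p_0=\frac12$ when $c_1$ is small. Since $\int\psi=0$, (2) is a probability density.

We draw the hidden policy $\pi$ uniformly from $\Pi$, the signs as in Section 3.1, and $s_1$ uniformly from $X$. It suffices to bound the regret averaged over these choices.

#### 5.1.2. Average Rewards

**Lemma 2.** *Let $\mathrm{ag}_l(\pi,\pi')$ be the fraction of contexts in layer $l$ on which $\pi$ and $\pi'$ agree, and let*
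$$\bar\rho_{\pi'}=\tfrac12+\varepsilon(v/k)^k\prod_{l=1}^k\mathrm{ag}_l(\pi,\pi').$$
*Under hypothesis $\pi$, we have $\mathbb E\max_{\pi'\in\Pi}|\rho_{\pi'}-\bar\rho_{\pi'}|\le\varepsilon T^{-1/4}$.*

*Proof.* Write $\chi_c(s)=\chi_c(s,\pi'(s))$, which is constant on cells. The stationary density $g$ of $\pi'$ equals 1 on $X_1$. On $X_l$ with $l\ge2$, it equals $1+\eta\sum_cf_c\int_{X_{l-1}}g\chi_cf_c$. Moreover, $\int_{X_l}\chi_cf_c=0$ for $l\ge2$. Repeated substitution into (3) gives
$$\rho_{\pi'}=\frac12+\frac\varepsilon2\sum_{c^1,\dots,c^k}\theta_{c^k}\Big(\int_{X_1}\chi_{c^1}\psi_n^2\Big)\prod_{l=2}^k\int_{X_l}f_{c^{l-1}}f_{c^l}\chi_{c^l}.$$
Keeping only the terms with $c^1=\dots=c^k$ gives $\bar\rho_{\pi'}$. For $k=1$ there are no other terms.

Every other term has a factor with $c^{l-1}\ne c^l$. This factor is either zero or $v/S$ times a sum of at most $S$ independent signs, and that sum does not depend on $\pi'$. The remaining factors have absolute value at most 1. The expected maximum is thus at most $\varepsilon J^kS^{-1/2}\le\varepsilon T^{-1/4}$. □

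#### 5.1.3. Revisited Cells

Under (2), every cell has probability $1/S$, whatever the past and the signs. We may therefore draw the cells of $s_1,\dots,s_T$ in advance, independently and uniformly. Given this sequence, $s_{t+1}$ has density (2) relative to the uniform law on its cell.

A *run* is a maximal time interval along which the layer increases by one at each step. It is *full* if it has length $k$. Join two runs if they share a cell, and call the connected components *clusters*. A step is *clean* if its cluster consists of one run. For $k=1$, we instead regard every step as a separate, clean cluster. For $k\ge2$, counting pairs of steps in the same cell gives
$$\mathbb E\,|\{\text{unclean steps}\}|\le kT^2/S.\tag{6}$$

Put $h=\lceil2/\delta\rceil$ and $D=kh$. Call the cell sequence *good* if:

- each context vector $x\in[M]^k$ occurs in at most $1.1\,T_0M^{-k}$ full runs;
- at most $T^{1-\delta/2}$ steps are unclean;
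- every cluster has at most $D$ steps.

The counts in the first condition have mean at most $T_0M^{-k}$ and variance at most $2kT$. By Chebyshev's inequality, that condition fails with probability at most $CM^{3k}/T$. By (6), the second fails with probability at most $kT^{-\delta/2}$.

If the third fails, some $h+1$ runs are joined into a tree by $h$ pairs of steps with equal cells. These pairs form a forest on the time indices, and their endpoints lie in $h+1$ intervals of length $k$. There are at most $CT^{h+1}$ such systems of pairs. For each, all $h$ equalities hold with probability $S^{-h}$. The total probability is at most $C/T$.

Hence the sequence is good with probability at least $1-0.01k^{-k}$.

#### 5.1.4. The Information in One Step

Fix the cell sequence and the learner's internal randomness. Let $P_\pi$ and $P_0$ be the laws of the observations under hypothesis $\pi$ and under the null, averaged over the signs.

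**Lemma 3.** *(a) At a clean step, the conditional laws of $(r_t,s_{t+1})$ under $P_\pi$ and $P_0$ coincide and the reward has mean $\frac12$, with one exception. If the step ends a full run whose word follows $\pi$, the mean reward under $P_\pi$ lies in $[\frac12,\frac12+\varepsilon]$.*

*(b) At an unclean step of a good sequence, the Kullback–Leibler divergence between the two conditional laws is at most $C(J^k\varepsilon)^2$.*

*Proof.* As reference measure, take states uniform in their cells and fair coins as rewards. We discard $s_{T+1}$. Given the signs, step $t$ contributes to the likelihood the *transition factor*
$$1+\eta\sum_c\chi_c(s_t,a_t)f_c(s_t)f_c(s_{t+1})$$
if its run continues, the *reward factor*
$$1+(2r_t-1)\,b\sum_c\theta_c\chi_c(s_t,a_t)f_c(s_t)$$
if $\ell(s_t)=k$, and 1 otherwise. All factors lie in $[\frac12,\frac32]$. Different clusters involve disjoint sets of signs. At every time, the averaged likelihood is therefore a product over clusters.

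Expand the product of the factors observed so far in one cluster. A monomial selects some factors and one channel in each. Let $e_l(c)$ count the selected factors with channel $c$ whose step lies in layer $l$. For $l\ge2$, the signs $\sigma_c$ of layer $l$ occur $e_{l-1}(c)+e_l(c)$ times in total. So the monomial can have nonzero mean only if
$$e_1(c)\equiv\dots\equiv e_k(c)\pmod2\quad\text{for every }c.\tag{7}$$

(a) A single run has at most one factor per layer. By (7), only the empty monomial and those using one channel in all $k$ layers survive. The averaged likelihood of the run thus equals 1 until the last reward of a full run. If this run has word $z$ and ends at $t$, the likelihood then becomes
$$1+(2r_t-1)\,\varepsilon\,(\theta_{(z,1)}+\theta_{(z,2)})\prod_{j=t-k+1}^t\psi_n(s_j)^2.$$
This proves (a).

(b) Since $\theta_c^2=1$, a monomial depends on the hypothesis only if some $e_k(c)$ is odd. If its mean is nonzero, (7) then forces it to select a reward factor and at least $k-1$ transition factors.

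There are at most $2^D$ sets of factors, and $Jb,J\eta\le1$. So at all times the two averaged likelihoods of the cluster differ by at most
$$2^{D+1}(Jb)(J\eta)^{k-1}=2^{D+1}J^k\varepsilon.$$
Both lie in $[2^{-D},2^D]$. The conditional densities are ratios of successive likelihoods. They are therefore bounded below by a constant and differ by at most $CJ^k\varepsilon$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence proves (b). □

#### 5.1.5. Total Regret

Let $Y_\pi$ be the number of full runs whose word follows $\pi$.

**Lemma 4.** *For the hidden policy $\pi$, we have $\mathbb EY_\pi\le0.9\,T_0$.*

*Proof.* Fix a good sequence. By (4), whatever the actions, every set $U$ of $u$ policies satisfies
$$\sum_{\pi\in U}Y_\pi\le1.1\cdot\tfrac54\,uT_0A^{-k}<uY.$$
So fewer than $u$ policies have $Y_\pi\ge Y$, and
$$\bar q:=\frac1N\sum_\pi P_0(Y_\pi\ge Y)\le\frac uN\le N^{-1/2}.$$

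For each $\pi$, stop the process when the count of full runs following $\pi$ reaches $Y$. By Lemma 3 and the chain rule, the divergence between the stopped laws $P_\pi$ and $P_0$ is at most
$$4\varepsilon^2Y+CJ^{2k}\varepsilon^2T^{1-\delta/2}\le8\varepsilon^2Y=\frac{\log N}{40}.$$

Put $\bar p=N^{-1}\sum_\pi P_\pi(Y_\pi\ge Y)$. We use Fano's argument in the form given by Gerchinovitz et al. (2020). Data processing and joint convexity of the binary divergence yield
$$\bar p\log(1/\bar q)-\log2\le \mathrm{kl}(\bar p,\bar q)\le\frac{\log N}{40}.$$
For $N\ge2^{40}$, this gives $\bar p\le0.1$.

A good sequence has at most $1.1\,T_0$ full runs, and $Y\le0.76\,T_0$. Adding the contribution of the other sequences gives $\mathbb EY_\pi\le(0.76+0.11+0.01)T_0$. □

*Proof of Theorem 1.* The expected number of full runs is $(T-k+1)k^{-k}\ge0.99\,T_0$. Every full run that does not follow $\pi$ contains a step with $\pi_t\ne\pi$. By Lemma 4, the expected number of such steps is at least $0.09\,T_0$. At each of them, Lemma 1 gives $\bar\rho_\pi-\bar\rho_{\pi_t}\ge\varepsilon(v/k)^k/4$. By Lemma 2,
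$$\mathbb ER_T\ge0.02\,(v/k)^k\varepsilon T_0-2\varepsilon T^{3/4}\ge c_0\sqrt{A^kT\log N}.$$

Under any policy, the state density on layers $1,\dots,j$ is stationary after $j$ steps, by induction on $j$. Every bias span is therefore at most $kJb\le kT^{-\delta/2}$, using (5). With at most $T^{1/2+\delta/4}$ policy changes, the right side of (1) is at most $2kT^{1/2-\delta/4}$. This proves the claim about $\Delta_T$. □

*Proof of Theorem 2.* Lemma 2 gives
$$T\,\mathbb E(\rho^*_\Pi-\tfrac12)\ge0.99\,\varepsilon T_0-\varepsilon T^{3/4}.$$
Lemmas 3(a) and 4, together with (6), give
$$\mathbb E\sum_t(r_t-\tfrac12)\le0.9\,\varepsilon T_0+kT^{1/2-\delta}.$$
Subtracting proves the theorem. □

### 5.2. Proof of Theorem 3

The parameters of the hard MDPs are not used from here on. We may assume that $T$ is large and $A^k\le T$, since otherwise the bound is trivial. Put $m=\lceil C\log T\rceil$ with $C$ large. Let $g_i$ be the stationary density of $\pi^i$. As a mixture of transition densities, it satisfies the bounds in Assumptions 3 and 4.

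#### 5.2.1. Covering Paths

Fix an active policy $\pi$. For a tuple $u$ of at most $k$ states, let $i(u)$ be the first $i$ such that $\pi^i$ agrees with $\pi$ on all of them. The measures maximized in step 1 of the algorithm are nonincreasing and sum to at most $A^k$. Hence $\{u\in X^k:i(u)>K\}$ has measure at most $A^k/K$. The same bound follows for shorter tuples.

For a path $y\in X^m$, put
$$p_l(y)=p(y_l|y_{l-1},\pi(y_{l-1})),\qquad i_l(y)=i(y_l,\dots,y_{\min\{l+k-1,m\}}).$$
Let $\mu$ be the probability measure with density $\prod_{l=2}^mp_l$. Under $\mu$, any $k$ consecutive states have density at most $L^k$, so
$$\mu\{\max\nolimits_li_l>K\}\le CmA^k/K.\tag{8}$$

For measurable $\mathcal C\subseteq X^m$, define
$$Z(\mathcal C)=\int_{\mathcal C}g_{i_1(y)}(y_1)\prod_{l=2}^mp_l(y)\;r(y_m,\pi(y_m))\,dy.$$
Let $Z_1(\mathcal C)$ be the same quantity with all rewards replaced by 1. The initial weight depends only on $y_1,\dots,y_k$. Therefore
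$$Z_1(X^m)\ge p_0,\qquad\Big|\frac{Z(X^m)}{Z_1(X^m)}-\rho_\pi\Big|\le(1-p_0)^{m-k}\le\frac1T.\tag{9}$$

**Lemma 5.** *Let $S\ge(Am)^C$ be a $d$-th power, with $CKSm^4\le T$. From any initial state, one can run each of $\pi^1,\dots,\pi^K$ once, for at most $CKSm^4$ steps in total, so that the following holds. For each active $\pi$ and each $\mathcal C\subseteq\{\max_li_l\le K\}$, the data yield an estimate that, with probability at least $1-1/T$, equals a random variable $\hat Z$ satisfying*
$$\big(\mathbb E(\hat Z-Z(\mathcal C))^2\big)^{1/2}\le Cm^{k+2}\sqrt{\mu(\mathcal C)/S}.$$

The lemma also applies to $Z_1$. We prove it in Sections 5.2.2–5.2.5.

#### 5.2.2. Data and Links

A *segment* consists of consecutive states $u_1,\dots,u_{k+1}$ and the $k$ rewards between them, observed under one policy. Before each segment, we run that policy for $m$ steps. The segments can then be coupled with independent stationary ones, with failure probability at most $T(1-p_0)^m\le T^{-2}$.

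Split $X$ into $S$ congruent cells. Let $n$ be an integer of order $m^2$, fixed in Section 5.2.4. We collect three disjoint kinds of data:

- For position 1 and each $i\le K$, we take $nS$ segments of $\pi^i$.
- For each position $l\in\{2,\dots,m\}$, each $i\le K$ and each cell $I$, we take a *block* of $m+n$ segments of $\pi^i$ that start in $I$.
- We take a *reserve* of $CKnS$ segments, whose policies are drawn beforehand, independently and uniformly from $\pi^1,\dots,\pi^K$.

Blocks are filled in order of arrival. By Assumption 4 and Chernoff's bound, $CSm^3$ segments per policy fill them all, except with probability $T^{-2}$. We analyze the ideal version with an unlimited supply. In it, all blocks are independent samples from the corresponding conditional laws.

Let $\phi(u)$ be the vector of monomials of degree at most $\kappa$ in the coordinates of $u$ within its cell, rescaled to $[0,1]^d$. Put $\gamma=1/\sup|\phi|^2$. The Gram matrix $G=\int_I\phi\phi^\top g_i\big/\int_Ig_i$ has eigenvalues bounded below by a positive constant.

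We invert $G$ by the series estimator of Neu and Olkhovskaya (2020). From the initial states $v_1,\dots,v_m$ of the first $m$ segments of a block, form
$$\hat\Gamma=\gamma\sum_{j=0}^{m}\prod_{t=1}^{j}\big(\mathrm{Id}-\gamma\phi(v_t)\phi(v_t)^\top\big).$$
Then $\|\hat\Gamma\|\le m+1$ and $\mathbb E\hat\Gamma=G^{-1}(\mathrm{Id}-(\mathrm{Id}-\gamma G)^{m+1})$.

We link a state $e$ to each of the other $n$ segments of the block with weight
$$\mathbb I\{e\in I\}\,\phi(e)^\top\hat\Gamma\phi(u_1)/n.\tag{10}$$
On average, this moves $e$ to $u$ according to the signed kernel
$$w_i(e,u)=\phi(e)^\top(\mathbb E\hat\Gamma)\phi(u)\,g_i(u)\Big/\int_Ig_i$$
when $e,u$ lie in the same cell $I$, and $w_i=0$ otherwise. Note that $|w_i|\le CS$.

Let $f$ be a transition density. If $\mathbb E\hat\Gamma$ were $G^{-1}$, then $\int f(e)w_i(e,\cdot)\,de$ would be $g_i$ times the $L_2(g_i)$ projection of $f/g_i$ onto polynomials on each cell. This projection is bounded in supremum norm and reproduces polynomials of degree $\kappa$. Since $f/g_i$ is $\beta$-smooth with bounded norm, Taylor's theorem gives an error of at most $CS^{-\beta/d}$. The error in $\mathbb E\hat\Gamma$ is exponentially small in $m$ and satisfies the same bound, because $S\le T$.

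Define
$$q_l(y)=\int p(e|y_{l-1},\pi(y_{l-1}))\,w_{i_l(y)}(e,y_l)\,de.$$
Using $p_l\ge p_0$, we obtain on $\mathcal C$
$$|p_l-q_l|\le\xi p_l,\qquad \xi=CS^{-\beta/d}\le1/m.\tag{11}$$

#### 5.2.3. Expanding the Target

Write each $p_l$ as $q_l+(p_l-q_l)$. Then $Z(\mathcal C)=\sum_{U\subseteq\{2,\dots,m\}}D_U$, where $D_U$ has the factor $p_l-q_l$ for $l\in U$ and $q_l$ for $l\notin U$. By (11),
$$\sum_{|U|\ge j}|D_U|\le C\mu(\mathcal C)(m\xi)^j.$$

Since $(k+1)\beta\ge\alpha+k\beta\ge d/2$, discarding all terms with $|U|>k$ costs at most $Cm^{k+1}\mu(\mathcal C)S^{-1/2}$. If $k\beta\ge d/2$, we also discard those with $|U|=k$, within the same bound.

For the remaining terms, write
$$D_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}Z_V,$$
where $Z_V$ has the factor $p_l$ for $l\in V$ and $q_l$ otherwise. Cut the path before every $l\in\{2,\dots,m\}\setminus V$, and call the resulting pieces *strings*. Each string has at most $k$ states, unless $U$ consists of $k$ consecutive indices. We postpone these sets $U$ to Section 5.2.5.

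To estimate $Z_V$, choose for each string one segment assigned to its first position. For a string of length $h$, use $u_1,\dots,u_h$ as its states and call $u_{h+1}$ its *exit*. This produces a path $y$. Keep the choice only if $y\in\mathcal C$ and, for every string starting at a position $l$, its segment comes from policy number $i_l(y)$.

Give the first segment weight $1/(nS)$. Give each later segment the weight (10), with $e$ the preceding exit. Multiply these weights by the reward observed at $y_m$, and let $\hat Z_V$ be the sum over all kept choices.

Different positions use independent data. For each path exactly one policy is allowed per string, and it agrees with $\pi$ on that string. Integrating out the exits therefore gives $\mathbb E\hat Z_V=Z_V$.

#### 5.2.4. The Variance

We claim that $\operatorname{Var}\hat Z_V\le Cm^3\mu(\mathcal C)/S$.

The square $\hat Z_V^2$ is a sum over pairs of paths $(y,y')$. Consider a string other than the first, with incoming exits $e,e'$. Let $\nu$ denote the law of a segment in a given block. The expected weighted measure of the two chosen segments is a sum of three parts.

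- *Type 0* is the product of the two mean measures.
- *Type 1* is a correction on pairs from the same block, bounded in absolute value by $Cm^2\,\nu\otimes\nu$.
- *Type 2* comes from choosing the same segment twice. It is bounded in absolute value by $(Cm^2/n)\,\nu$ on the diagonal.

Types 1 and 2 vanish unless $e$ and $e'$ both lie in the cell of the block. For the first string the same decomposition holds, with coefficient $1/(nS)$ for types 1 and 2 and no condition on cells.

Expand $\mathbb E\hat Z_V^2$ by assigning a type to each string. Assigning type 0 everywhere gives $Z_V^2$. For any other assignment, integrate out the exits, take absolute values, and bound the rewards by 1. The result is at most $C\,\mathbb I_{\mathcal C}(y)\mu(dy)$ times a measure that generates $y'$ string by string. Within a string, $y'$ follows the transitions of $\pi$, or copies $y$ if the type is 2. The measure for the string's first state has total mass bounded as follows, with an integer $B$ of order $m^2$ that does not depend on $n$.

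| Preceding string | Current type 0 | Current type 1 | Current type 2 |
|---|---|---|---|
| Type 0 or 1 | $(1+\xi)^2$ | $B/S$ | $B/(nS)$ |
| Type 2 | $B$ | $B$ | $B/n$ |

For the upper left entry, the two exits integrate separately to $q_l(y)q_l(y')$, and (11) applies.

For all other entries, both exits must fall in the cell of $y_l$. This has probability at most $C/S^2$ in the first row. It has probability at most $C/S$ in the second row, where the exits coincide. For types 0 and 1, the density of $(y_l,y_l')$ is at most $Cm^2S^2$, and integrating $y_l'$ over that cell contributes $1/S$. For type 2, the density of $y_l=y_l'$ is at most $Cm^2S/n$. Dividing by $p_l(y)\ge p_0$ gives the entries. The first string obeys the first row up to a constant factor.

Choose $n=2B$. Give types 0 and 1 the value 1, and type 2 the value $4B$. Weighted by these values, the first row sums to $\lambda=(1+\xi)^2+3B/S$ and the second to $4B$. By induction, all continuations after a string have total mass at most $\lambda^m$ times the value of its type. Also $\lambda^m\le C$. Splitting at the first string of nonzero type now gives
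$$\operatorname{Var}\hat Z_V\le C\mu(\mathcal C)\,m\cdot 3B/S,$$
which proves the claim.

#### 5.2.5. Borrowing a Step from a Nearby State

It remains to treat $U=\{l-k+1,\dots,l\}$ when $k\beta<d/2<\alpha+k\beta$. In this case $0<\alpha<d/2$. We replace the outcome of the action at $y_l$ by an outcome observed nearby.

Let $F_a$ be the set of states where at least one of $\pi^1,\dots,\pi^K$ plays $a$. Suppose first that $|F_a|\ge1/S$. Cut $F_a$ along the Hilbert curve into *patches* of measure between $1/S$ and $2/S$. This curve maps $[0,1]$ onto $X$, preserves measure, is one-to-one outside null sets, and is $(1/d)$-Hölder. The $d$-th powers of the patch diameters therefore sum to at most $C$.

For $s\in F_a$, let $\omega(s,a)$ be the diameter of its patch. The *borrowed outcome* at $(s,a)$ is the first reward and second state of a reserve segment, conditioned on starting in this patch with action $a$.

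If $|F_a|<1/S$ or $s\notin F_a$, use reward 0 and a uniform next state instead, and set $\omega(s,a)=1$. Altogether,
$$\sum_a\int_{F_a}\omega(s,a)^d\,ds\le CA/S.$$

Let $D_U^\circ$ be $D_U$ with the borrowed outcome at $y_l$. Since $l+1\notin U$, this changes only $q_{l+1}$, or the final reward if $l=m$. By Assumptions 1 and 2, the change is at most $C\omega(y_l,\pi(y_l))^\alpha$. On $\mathcal C$ we have $y_l\in F_{\pi(y_l)}$. Thus (11) and Hölder's inequality give
$$|D_U-D_U^\circ|\le C\xi^k\mu(\mathcal C)^{1-\alpha/d}(A/S)^{\alpha/d}\le C\sqrt{\mu(\mathcal C)}\,A^{\alpha/d}S^{-(\alpha+k\beta)/d}.\tag{12}$$
For $S\ge A^C$, this is at most $C\sqrt{\mu(\mathcal C)/S}$.

Expand $D_U^\circ$ over $V\subseteq U$ as before. The string ending at $y_l$ has $h\le k+1$ states, so a segment supplies all of them. In each segment assigned to this string, use a fresh borrowed outcome at $(u_h,\pi(u_h))$. The modified segments remain independent, so the resulting estimator is unbiased. The variance proof still applies, with one further constant factor, because the borrowed exit has density at most $L$. The reserve may be reused for different $U$, $V$ and $\pi$.

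We finally check that the reserve is large enough. An outcome is needed only if the segment could be kept. For a segment of $\pi^i$, this requires $\pi^i(u_h)=\pi(u_h)$ when $h\le k$, and $i(u_1,\dots,u_k)=i$ when $h=k+1$.

For each policy, the tuples $(u_1,\dots,u_h)$ at this position have intensity at most $CnS$. In both cases, the expected demand for a patch $Q\subseteq F_a$ is therefore at most
$$CnS\sum_{i\le K}|Q\cap\{\pi^i=a\}|.$$
For $h=k+1$ we use that the conditions on $i$ are disjoint and that this sum is at least $|Q|$.

The displayed bound is at least $Cn$. A large enough constant in the reserve size makes the expected supply at least four times this bound. By Chernoff's inequality, a given patch runs out with probability at most $2e^{-c_0n}$. There are at most $AS\le T^2$ patches and $m2^k$ pairs $(U,V)$. The total failure probability is thus at most $T^{-2}$.

Let $\hat Z$ be the signed sum of the at most $Cm^k$ estimators constructed above. Adding their standard deviations, the truncation error, and the at most $m$ errors (12) proves Lemma 5. □

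#### 5.2.6. Total Regret

Set $\varepsilon_0=(Am)^{-C}$. A trial at accuracy $\varepsilon$ applies Lemma 5 for $K=1,2,4,\dots$, up to the first $K\ge CmA^k/\varepsilon$. It uses
$$\mathcal C_K=\{K/2<\max\nolimits_li_l\le K\},$$
and the least $d$-th power $S_K\ge Cm^{2k+7}A^k/(K\varepsilon^2)$. With a large constant here, $S_K\ge1/\varepsilon\ge(Am)^C$, as the lemma requires.

There are $O(m)$ values of $K$. By (8), each contributes root mean square error at most a small multiple of $\varepsilon/m$. The omitted paths contribute at most a small multiple of $\varepsilon$.

Sum the estimates over $K$, for both $Z$ and $Z_1$, and take the ratio. By (9) and Chebyshev's inequality, it is within $\varepsilon$ of $\rho_\pi$ with probability at least $\frac34$, whatever happened before the trial. By the Azuma–Hoeffding inequality, the medians of $C\log(|\Pi|T)$ trials are within $\varepsilon$ for all active policies in all phases, with probability at least $1-1/T$.

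A trial takes at most $Cm^{2k+12}A^k/\varepsilon^2$ steps and makes at most $CmA^k/\varepsilon$ policy changes. Put
$$B_0=Cm^{2k+12}A^k\log(|\Pi|T).$$
A phase takes at most $B_0/\varepsilon^2$ steps, and we start it only if that many remain.

When all medians are accurate, the best policy is never removed. Every policy played at accuracy $\varepsilon<\varepsilon_0$ is then within $8\varepsilon$ of it. The first phase costs at most $B_0/\varepsilon_0^2$. Each later phase, including the final stretch, costs at most $8\varepsilon\min\{T,B_0/\varepsilon^2\}$. Summing over the geometric sequence of accuracies gives
$$\mathbb ER_T\le B_0/\varepsilon_0^2+C\sqrt{B_0T}.$$

Every phase that is started has $\varepsilon\ge\sqrt{B_0/T}$, so there are at most $C\sqrt{B_0T}$ policy changes. The bound on $\mathbb E\Delta_T$ now follows from (1). □

## 6. Open Questions

For unrestricted learners judged by $\Delta_T$, our bounds need not match, since $k'$ can be smaller than $k^*$. When $S$ is close to $T$, such a learner may exploit revisited cells to earn more than any policy in $\Pi$, without identifying the best one. We do not know whether this lowers the minimax exponent of $A$.

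The factor $A^{\alpha/d}$ at the thresholds in Remark 2 is also unresolved. So is the exact exponent for $\alpha>0$ when Assumption 2 holds only in $L_1$. There, Theorem 1 and Theorem 3 with $\alpha=0$ determine it to within one.

Finally, Algorithm 1 uses Assumption 4 and is not computationally efficient. It would be interesting to know whether the exponent $k^*$ can be attained when only the bias span of the best policy is bounded.
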